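# Density of Graph Weighted Models without Polarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph weighted models (GWMs) assign a number to a graph by contracting tensors placed on its vertices. The distributions they compute are known to be dense on families of graphs that are polarized and covering free. We determine how far polarization can be relaxed when the weights are real. We use a growth condition that holds for all those families and for all planar families. Under this condition, summable GWM functions are dense in $\ell_1$ if and only if the family contains no *mirror*, that is, no graph made of a fragment glued to a copy of itself. GWM distributions are then dense as well. On a finite family, we show that GWM distributions are dense if and only if no member is bounded by a product of powers of other members that are mirrors. Two lower bounds complete the picture, both on families with no coverings and no mirrors: approximating one point mass can require exponentially many latent states, and without the growth condition there may be no GWM distribution at all.

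## 1 Introduction

We study the families of graphs on which every probability distribution can be approximated by a Graph Weighted Model (GWM). These models were introduced in [2] to extend weighted automata to graphs. Bailly and Rabusseau [3] proposed to learn them by tensor factorization, and supported this choice of model with a density result (see also [2, 9]). That result assumes that the family is *covering free* and *polarized*, the latter meaning that ports carry signs and that every edge joins opposite signs. A three-graph example in [3] shows that polarization cannot simply be omitted.

That example is an instance of reflection positivity [10]: a fragment glued to a copy of itself evaluates to a squared norm. We call such a graph a *mirror*. Mirrors are very special, whereas a single edge can destroy polarization. It is therefore natural to ask whether mirrors are the only obstruction to density, and what it costs to work without polarization.

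Our results are the following.

- On a *tame* family, summable GWM functions are dense in $\ell_1$ if and only if the family contains no mirror, and GWM distributions are then dense (Theorem 2). Tameness is an exponential growth condition. It holds for every polarized covering-free family and for every planar family.
- On a finite family, possibly containing mirrors, GWM distributions are dense if and only if no member obeys a Hölder-type bound in terms of other members that are mirrors (Theorem 3).
- There are finite, planar, covering-free and mirror-free families on which approximating the point mass of an $n$-vertex graph takes $2^{\Theta(n)}$ states (Theorem 4). On a polarized covering-free family, $O(n)$ states compute a point mass exactly.
- Tameness cannot be removed: some covering-free and mirror-free family carries no GWM distribution (Theorem 5).

The density criteria rely on the fact that every graph other than a mirror takes a negative value in some GWM (Theorem 1). That reflection symmetry implies positivity is well known [5, 10]. The closest converse we know is due to Garbe and Wei [6], who proved it for traces of matrix words, that is, for cycles. The analogous statement for homomorphism numbers was conjectured in [1]; we do not consider that setting. We borrow from [1] the idea of refining a partition by amplifying a dominant term, and from [7, 8] the links between Hölder inequalities, convexity and Hessians.

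Section 2 introduces the model and our two conditions on families. Section 3 proves the density criteria, and Section 4 the lower bounds.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\mathfrak S_k$ for the permutations of $[k]$. Vectors and matrices are in bold, tensors are calligraphic, and $\mathbf e_i$ is a canonical basis vector. The number of vertices of a graph $G$ is $|G|$. Members of a family $\mathcal S$ are taken up to isomorphism, $\delta_G$ is the indicator function of $G$, and $\|f\|_1=\sum_{G\in\mathcal S}|f(G)|$.

## 2 Graph Weighted Models

Let $O$ be a finite alphabet in which each symbol $o$ has an arity $n_o\ge1$. A graph $G=(V,E,\ell)$ has a labeling $\ell:V\to O$, and its edges partition the ports $(v,i)$, $i\in[n_{\ell(v)}]$, into pairs. **All graphs are finite, nonempty and connected.** A *fragment* may have free ports.

Isomorphisms preserve labels and port numbers. An automorphism that fixes a vertex therefore fixes its neighbors, and so is the identity.

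### 2.1 Definitions

**Definition 1.** A *GWM* with $d$ states consists of a tensor $\mathcal A_o\in(\mathbb R^d)^{\otimes n_o}$ for each $o\in O$. It computes the function
$$f(G)=\sum_{x:E\to[d]}\ \prod_{v\in V}(\mathcal A_{\ell(v)})_{x(v,1),\dots,x(v,n_{\ell(v)})},$$
where $x(v,i)$ is the state of the edge containing $(v,i)$. We call $f$ a *GWM function*. It is a *GWM distribution* on $\mathcal S$ if it is nonnegative on $\mathcal S$ and sums to one there.

As in [3], weights are real unless stated otherwise. The closure properties below come from [2].

**Lemma 1.** *The constant $1$ is a GWM function. If $f,g$ are GWM functions and $t\in\mathbb R$, so are $f+g$, $fg$ and the rescaling $G\mapsto t^{|G|}f(G)$. Every GWM function satisfies $|f(G)|\le D^{|G|}$ for some constant $D$.*

*Proof.* Use respectively the one-state model with unit weights, direct sums of tensors (graphs being connected), Kronecker products, and multiplication of all tensors by $t$. The bound follows from Definition 1 because arities are bounded. □

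### 2.2 Mirrors, Foldings and Tame Families

**Example 1** ([3]). With two symbols of arity one, the three possible graphs have values $\mathbf a^\top\mathbf a$, $\mathbf b^\top\mathbf b$ and $\mathbf a^\top\mathbf b$. By the Cauchy–Schwarz inequality, no GWM distribution concentrates on the third graph.

The first two graphs are the smallest instances of the following notion.

**Definition 2.** A graph is a *mirror* if it has an automorphism $\tau$ of order two and a partition $V=L\sqcup\tau(L)$ such that every edge between $L$ and $\tau(L)$ has the form $\{(v,i),(\tau v,i)\}$. A family without mirrors is *mirror free*.

The value of a mirror is the squared norm of the tensor computed by the fragment $L$, so it is nonnegative.

**Definition 3.** A *folding* from $H$ to $G$ is a label-preserving map $\phi$ between their vertex sets such that, for every edge $\{(u,i),(v,j)\}$ of $H$, the ports $(\phi u,i)$ and $(\phi v,j)$ belong to the same edge of $G$. It is a *covering* if these two ports are always distinct.

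A family $\mathcal S$ is *covering free* if there is no covering between non-isomorphic members. It is *tame* if for each $G\in\mathcal S$ there is a constant $C$ such that, for all $n$, at most $C^n$ members with $n$ vertices admit a folding to $G$.

By connectedness, all fibers of a covering have the same size. Hence $|G|$ divides $|H|$, and a covering with $|G|=|H|$ is an isomorphism.

In a polarized family, no edge joins two ports with the same label and number. Such a family is mirror free, and foldings between its members are coverings. Thus *every polarized covering-free family is tame and mirror free*.

Every family of planar graphs is also tame. Indeed, there are at most $12^m$ planar maps with $m$ edges [11], and exponentially many ways to label their vertices and number their ports.

Foldings and coverings can both be counted by a variant of a construction from [2]. Assign a vector $\mathbf x_p$ to each port $p$ of $G$, and put
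$$\mathcal A_o=\sum_{v:\,\ell(v)=o}\mathbf x_{(v,1)}\otimes\cdots\otimes\mathbf x_{(v,n_o)}.$$
Summing over the label-preserving maps $\phi$ from $H$ to $G$, we obtain
$$f(H)=\sum_\phi\ \prod_{\{(u,i),(v,j)\}\in E(H)}\mathbf x_{(\phi u,i)}^\top\mathbf x_{(\phi v,j)}.$$

- Take one state per edge of $G$, and let $\mathbf x_p$ be the basis vector of the edge containing $p$. Then $f(H)$ is the number $\mathrm{fold}_G(H)$ of foldings from $H$ to $G$.
- Take two states per edge, and give its two ports the complex vectors $(1,\pm\sqrt{-1})/\sqrt2$ on these states. This *complex* model counts the coverings from $H$ to $G$.

After rescaling, the first model computes $\delta_G$ with $|E(G)|$ states on any polarized covering-free family containing $G$.

Call a GWM *generic* for a finite list of graphs if its values on them are nonzero and non-isomorphic graphs get different absolute values.

**Lemma 2.** *For any finite list of graphs and all large $d$, generic GWMs are dense among the GWMs with $d$ states.*

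*Proof.* Each $f(G)$ is a nonzero polynomial in the tensor entries. If $G\not\cong H$ and $|H|\le|G|$, the complex model above gives $f(G)\ge1$ and $f(H)=0$. Padding with zeros, we see that $f(G)^2-f(H)^2$ is a nonzero polynomial for all large $d$. Finitely many nonzero polynomials are simultaneously nonzero on a dense set of real points. □

## 3 Approximating with Graph Weighted Models

### 3.1 Signs and Interpolation

A graph is *nonnegative* if $f(G)\ge0$ for every GWM function $f$. This property passes from a sum to its dominant term.

**Lemma 3.** *Suppose that $\sum_{j=1}^s f(G_j)\ge0$ for every GWM function $f$. If $g$ is generic for $G_1,\dots,G_s$ and $G_i$ maximizes $|g|$ among them, then $G_i$ is nonnegative.*

*Proof.* Apply the hypothesis to $g^{2m}f$, divide by $g(G_i)^{2m}$, and let $m\to\infty$. The limit is a positive integer times $f(G_i)$. □

**Theorem 1.** *A graph is nonnegative if and only if it is a mirror.*

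*Proof.* We have seen that mirrors are nonnegative. Conversely, let $G$ be nonnegative. A *refinement* of $G$ is obtained by splitting its label classes, using new symbols. If a refinement is a mirror, so is $G$. We may therefore replace $G$ by a nonnegative refinement with as many distinct labels as possible.

Fix a label $o$, carried by a set $U$ of $k\ge1$ vertices. The one-state model with weight $-1$ on $o$ and $1$ elsewhere shows that $k$ is even. For $I\subseteq U$, let $G_I$ be obtained by giving the vertices of $I$ a new label $o'$. By maximality,
$$G_I\text{ is nonnegative only if }I=\emptyset\text{ or }I=U.\tag{1}$$

Fix the tensors of the other symbols, and let $p(\mathcal X)\ge0$ be the value of $G$ when $\mathcal A_o=\mathcal X$. If $f$ is computed with $\mathcal A_o=\mathcal X$ and $\mathcal A_{o'}=\mathcal Y$, multilinearity gives
$$p(s\mathcal X+t\mathcal Y)=\sum_{I\subseteq U}s^{k-|I|}\,t^{|I|}f(G_I).\tag{2}$$

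*Step 1: $p$ is convex.* Taking $s=t=1$ shows that $\sum_I f(G_I)\ge0$ for every GWM. By Lemma 3 and (1), for generic $f$ the largest $|f(G_I)|$ occurs at $I=\emptyset$ or $I=U$. By Lemma 2, continuity and padding with zeros, every GWM satisfies
$$|f(G_I)|\le\max\{p(\mathcal X),p(\mathcal Y)\}\qquad\text{for all }I\subseteq U.\tag{3}$$
Using (2) with $t\in[0,1]$ and $s=1-t$, we deduce that the set $\{p\le1\}$ is convex. Its gauge is $p^{1/k}$. Hence $p^{1/k}$ is convex, and so is $p$.

*Step 2: every label occurs twice.* The second derivative of $t\mapsto p(\mathcal X+t\mathcal Y)$ at $0$ is nonnegative. By (2),
$$\sum_{|I|=2}f(G_I)\ge0$$
for every GWM. Lemma 3 yields a nonnegative $G_I$ with $|I|=2$, and (1) forces $k=2$. This applies to every label of $G$.

*Step 3: an automorphism exchanges the two vertices of each label.* Write $U=\{u,u'\}$, and let $b(\mathcal X,\mathcal Y)$ be the value obtained with $\mathcal X$ at $u$ and $\mathcal Y$ at $u'$. Apply (3) to $\lambda\mathcal X$ and $\mathcal Y/\lambda$, and take the infimum over $\lambda>0$. This gives
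$$2b(\mathcal X,\mathcal Y)\le2\sqrt{b(\mathcal X,\mathcal X)\,b(\mathcal Y,\mathcal Y)}\le b(\mathcal X,\mathcal X)+b(\mathcal Y,\mathcal Y).$$
Substituting $\mathcal Y=\mathcal X+t\mathcal Z$, we get
$$t\,\big(b(\mathcal X,\mathcal Z)-b(\mathcal Z,\mathcal X)\big)\le t^2\,b(\mathcal Z,\mathcal Z)\qquad\text{for all }t\in\mathbb R.$$
So $b$ is symmetric. The graphs $G_{\{u\}}$ and $G_{\{u'\}}$ thus have the same value in every GWM, and are isomorphic by Lemma 2. The isomorphism is an automorphism $\tau$ of $G$ that sends $u$ to $u'$. It is not the identity, so it fixes no vertex. It therefore exchanges the two vertices of every label.

*Step 4: $G$ is a mirror.* Delete all edges of the form $\{(v,i),(\tau v,i)\}$. If $\tau$ preserves no component of what remains, let $L$ contain one component from each pair exchanged by $\tau$. This satisfies Definition 2.

Otherwise, some remaining path joins a vertex to its image. Choose a shortest such path $v_0,\dots,v_m=\tau v_0$. By minimality, $v_0,\dots,v_{m-1}$ have distinct labels. The path and its image then form a cycle with $2m$ distinct vertices and $2m$ distinct edges. (For $m=1$, the two edges are distinct because they were not deleted.) This cycle enters $v_j$ and $\tau v_j$ through the same port number, and likewise leaves them through the same port number.

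Define a two-state GWM as follows. The tensor of $\ell(v_j)$ is a matrix $\mathbf M_j$ on the entering and leaving ports, tensored with $\mathbf e_1$ on every other port. All other symbols receive tensor powers of $\mathbf e_1$. Let $\mathbf M_0$ be the rotation by $\pi/2$, and let the other $\mathbf M_j$ be the identity. Edges outside the cycle contribute a factor $1$, so
$$f(G)=\mathrm{Tr}\big((\mathbf M_0\cdots\mathbf M_{m-1})^2\big)=-2.$$
This contradicts the nonnegativity of $G$. □

**Corollary 1.**

1. *If $H$ is not a mirror and $G\not\cong H$, some GWM function vanishes on $H$ but not on $G$.*
2. *Every real function on a finite mirror-free family is computed by a GWM.*

*Proof.* (1) By Theorem 1 and rescaling, there is a GWM function $g$ with $g(H)=-1$. Then $g+h$ vanishes on $H$ whenever $h(H)=1$. It suffices to find two such GWM functions $h$ with different values on $G$.

One of them is the constant $1$. If $|G|\ne|H|$, another is $h(K)=2^{1-|K|/|H|}$. If $|G|=|H|$, take a GWM with positive entries that is generic for $G,H$, and rescale it so that $h(H)=1$.

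(2) Fix a member $G$. The product of the functions given by (1) for all other members is nonzero on $G$ and zero on the rest of the family. Its sign can be changed by multiplying by a GWM function that is negative on $G$, and its magnitude can be changed by rescaling. We obtain every multiple of $\delta_G$, and conclude by summing. □

### 3.2 Density

GWM functions cannot in general be divided by a constant, so normalization needs a short argument.

**Lemma 4.** *If every finitely supported nonnegative function on $\mathcal S$ is an $\ell_1$-limit of summable GWM functions, then GWM distributions are dense among the distributions on $\mathcal S$.*

*Proof.* It suffices to approximate a finitely supported distribution $p$. Let $\varepsilon>0$. Squaring is continuous on $\ell_1$, so by approximating $\sqrt{(1+\varepsilon)p}$ and squaring we obtain a GWM function $f\ge0$ with $\|f-(1+\varepsilon)p\|_1\le\varepsilon$. Its total mass lies in $[1,1+2\varepsilon]$.

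By continuity, some $t\in(0,1]$ makes $f_t(H)=t^{|H|}f(H)$ a distribution. Since $0\le f_t\le f$, we have $\|f_t-f\|_1\le2\varepsilon$. Hence $\|f_t-p\|_1\le4\varepsilon$. □

**Theorem 2.** *Let $\mathcal S$ be a tame family.*

1. *Summable GWM functions are dense in $\ell_1(\mathcal S)$ if and only if $\mathcal S$ is mirror free.*
2. *If $\mathcal S$ is mirror free, GWM distributions are dense among the distributions on $\mathcal S$.*
3. *The converse of (2) holds if every symbol shares its arity with another symbol and $\mathcal S$ is closed under arity-preserving changes of vertex labels.*

*Proof.* (1) If $G\in\mathcal S$ is a mirror, every GWM function is at distance at least $1$ from $-\delta_G$.

Suppose now that $\mathcal S$ is mirror free. By Lemma 1, it suffices to approximate $c\delta_G$ for each $G\in\mathcal S$ and $c\in\mathbb R$. Let $n=|G|$. Corollary 1 provides a GWM function $h$ that equals $c\delta_G/\mathrm{fold}_G(G)$ on the finitely many members with at most $n$ vertices. Put $g=h\cdot\mathrm{fold}_G$ and, for each integer $m\ge1$,
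$$g_m(H)=m^{1-|H|/n}g(H).$$
This is a rescaled sum of $m$ copies of $g$, hence a GWM function. It agrees with $c\delta_G$ on the members with at most $n$ vertices, and it vanishes on graphs with no folding to $G$. With $C$ from Definition 3 and $D$ from Lemma 1 applied to $g$,
$$\|g_m-c\delta_G\|_1\le\sum_{j>n}(CD)^j\,m^{1-j/n}=(CD)^n\sum_{i\ge1}\big(CD\,m^{-1/n}\big)^i.$$
The right-hand side tends to $0$ as $m\to\infty$.

(2) This follows from (1) and Lemma 4.

(3) Let $G\in\mathcal S$ be a mirror and let $v\in L$. Change the label of $v$ to obtain $G'$, and make the same change at both $v$ and $\tau v$ to obtain $G''$. The three graphs are distinct members of $\mathcal S$, as their label counts differ. Cauchy–Schwarz across the cut gives $2f(G')\le f(G)+f(G'')$. Every GWM distribution therefore has $f(G')\le1/3$. □

Theorem 2 contains the density result for polarized covering-free families. It also applies to families satisfying neither hypothesis, such as all planar graphs with an odd number of vertices. Mirrors can be recognized in polynomial time: an automorphism is determined by the image of one vertex, and each candidate of order two can be tested as in Step 4.

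A family containing mirrors may still have dense GWM distributions. For finite families, the next theorem shows that Example 1 displays the only kind of obstruction.

**Definition 4.** Let $\mathcal S$ be finite, let $G\in\mathcal S$, and let $\mathcal M$ be the set of mirrors in $\mathcal S\setminus\{G\}$. We say that $G$ is *dominated* if there are exponents $\alpha_H\ge0$ such that every GWM function satisfies
$$|f(G)|\le\prod_{H\in\mathcal M}f(H)^{\alpha_H},$$
with the convention $0^0=1$.

**Theorem 3.** *GWM distributions are dense on a finite family if and only if no member is dominated. A dominated member has probability at most $1/2$ under every GWM distribution.*

*Proof.* Suppose that $G$ is dominated. The constant function $2$ shows that $\sum_H\alpha_H\ge1$. A GWM distribution has $f(H)\le1-f(G)$ for all $H\in\mathcal M$. Hence $f(G)\le1-f(G)$.

Suppose now that no member is dominated, and fix $G\in\mathcal S$. We pass to logarithms, as in [4]. Let $K$ be the set of vectors $(\log|f(H)|)_{H\in\{G\}\cup\mathcal M}$, where $f$ ranges over the GWM functions that are nonzero on these graphs. By Lemma 1, $K$ is closed under addition and contains the line spanned by $(|H|)_H$. We claim that $K$ meets the open cone
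$$\Omega=\{y:\ y_G>0\text{ and }y_H<0\text{ for all }H\in\mathcal M\}.$$

If it does not, neither does the convex cone generated by $K$. Indeed, a positive combination lying in $\Omega$ could be perturbed to have rational coefficients and then scaled to have integer ones. By separation, some nonzero linear form $\beta y_G-\sum_H\alpha_Hy_H$ is then nonnegative on $\Omega$ and nonpositive on $K$.

The first property gives $\beta\ge0$ and $\alpha_H\ge0$. The form vanishes on the line contained in $K$, so $\beta|G|=\sum_H\alpha_H|H|$, which forces $\beta>0$. We obtain the inequality of Definition 4, with exponents $\alpha_H/\beta$, for all GWMs that are nonzero on $\{G\}\cup\mathcal M$. These GWMs are dense, so the inequality holds for all GWMs. This contradiction proves the claim.

Rescaling a function given by the claim, we obtain $g$ with $|g(G)|=1$ and $|g(H)|<1$ for $H\in\mathcal M$. By Corollary 1(1), products and rescaling, there is a GWM function $h$ with $|h(G)|=1$ that vanishes on all other members that are not mirrors. Then $(g^mh)^2\to\delta_G$ on $\mathcal S$. Since $\mathcal S$ is finite, rescalings and sums approximate every nonnegative function, and Lemma 4 applies. □

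## 4 Lower Bounds

### 4.1 The Number of Latent States

On a polarized covering-free family, $\delta_G$ is computed exactly with $|E(G)|$ states. When polarization is replaced by the absence of mirrors, even a rough approximation can take exponentially many.

**Theorem 4.** *Let $O=\{a,b,c\}$ with arities $3,3,2$. For every $k\ge2$ there is a finite, covering-free and mirror-free family $\mathcal S_k$ of planar graphs, and a graph $G_k\in\mathcal S_k$ with $3k-2$ vertices, such that:*

1. *every GWM distribution on $\mathcal S_k$ with $d\le2^{k-2}$ states has $f(G_k)\le2^{-(k-1)/3}$;*
2. *for every $\varepsilon\in(0,1)$, some GWM distribution on $\mathcal S_k$ with $\lceil2^{3k/2+1}/\sqrt\varepsilon\,\rceil$ states has $f(G_k)\ge1-\varepsilon$.*

*Proof. The family.* A *comb* is a fragment with ternary vertices $v_1,\dots,v_{k-1}$ and edges $\{(v_j,3),(v_{j+1},1)\}$. Its *stem* is the port $(v_1,1)$. Its $k$ *teeth* are the ports $(v_1,2),\dots,(v_{k-1},2),(v_{k-1},3)$.

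Take a comb labeled $a$ and a comb labeled $b$. For each $j\in[k]$, add a vertex $c_j$ labeled $c$. Join its first port to tooth $j$ of the $a$-comb, and its second port to tooth $j$ of the $b$-comb. Call this fragment $M$. Joining its two stems gives $G_k$.

Each $I\subseteq[k]$ cuts $M$ along $k$ edges into two fragments. The fragment $L_I$ consists of the $a$-comb and the $c_j$ with $j\in I$, and $R_I$ is the rest. Let $P_I$ be two copies of $L_I$ glued along their corresponding cut ports, with the stems left free. Define $Q_I$ from $R_I$ in the same way.

We call these $2^{k+1}$ fragments *blocks*. They are pairwise non-isomorphic, because the label of the comb and the set $I$ can be read starting from either stem. Each block has a symmetry exchanging its stems.

A *necklace* is obtained by joining three distinct blocks cyclically through their stems. It depends only on the set of the three blocks. Let $\mathcal S_k$ consist of $G_k$ and all necklaces. These graphs are series-parallel, hence planar.

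*No coverings and no mirrors.* The edges between stems are exactly the edges that join the first ports of two ternary vertices. Deleting them leaves the *pieces* of a graph, namely $M$ or three blocks. In particular, different triples of blocks give non-isomorphic necklaces.

A covering between members maps each piece onto a piece, with fibers of constant size. Every piece has two stems, so this size is one and the two pieces are isomorphic. The two members thus have the same set of pieces, and are isomorphic.

An automorphism of a necklace preserves each block, so it fixes the ends of the edges between blocks. An automorphism of $G_k$ fixes the ends of its only edge between stems, since they have different labels. All automorphisms are therefore trivial, and no member is a mirror.

*The lower bound.* Let $f$ be a GWM distribution with $d\le N/4$ states, where $N=2^k$. We may assume that $q=f(G_k)>0$. The fragments $L_I$ and $R_I$ compute matrices $\mathbf L_I,\mathbf R_I\in\mathbb R^{d\times d^k}$, with rows indexed by the stem. The blocks compute the positive semidefinite $d\times d$ matrices $\mathbf P_I=\mathbf L_I\mathbf L_I^\top$ and $\mathbf Q_I=\mathbf R_I\mathbf R_I^\top$. For every $I$,
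$$q=\mathrm{Tr}(\mathbf L_I\mathbf R_I^\top)\le\sqrt{\mathrm{Tr}\,\mathbf P_I\ \mathrm{Tr}\,\mathbf Q_I}.$$
Choose one of $\mathbf P_I,\mathbf Q_I$ with trace at least $q$, and divide it by its trace to obtain $\mathbf B_I$. In the spirit of the Welch bound [12], we estimate in two ways the sum
$$\Sigma=\sum_{I,J,K\text{ distinct}}\mathrm{Tr}(\mathbf B_I\mathbf B_J\mathbf B_K).$$

Each term is the probability of a necklace divided by a number that is at least $q^3$. Each necklace occurs at most six times. Hence $\Sigma\le6/q^3$.

On the other hand, let $\mathbf Y=\sum_I\mathbf B_I$. This matrix is positive semidefinite with trace $N$. Since $\mathbf B_I^2\preceq\mathbf B_I$, inclusion–exclusion gives
$$\Sigma=\mathrm{Tr}\,\mathbf Y^3-3\sum_I\mathrm{Tr}(\mathbf Y\mathbf B_I^2)+2\sum_I\mathrm{Tr}\,\mathbf B_I^3\ \ge\ \mathrm{Tr}\,\mathbf Y^3-3\,\mathrm{Tr}\,\mathbf Y^2.$$
Applied to the $d$ eigenvalues of $\mathbf Y$, Chebyshev's sum inequality gives $\mathrm{Tr}\,\mathbf Y^3\ge(N/d)\,\mathrm{Tr}\,\mathbf Y^2$, and Cauchy–Schwarz gives $\mathrm{Tr}\,\mathbf Y^2\ge N^2/d$. As $N/d\ge4$,
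$$\Sigma\ge\Big(\frac Nd-3\Big)\frac{N^2}d\ge4N.$$
Comparing the two estimates yields $q^3\le3/(2N)<2^{1-k}$.

*The upper bound.* Let $\mathcal A_c$ be the identity matrix, and let $\mathcal A_a=\mathcal A_b=\theta\sum_{i\in[d]}\mathbf e_i^{\otimes3}$. Then $M$ and all blocks compute $\lambda$ times the identity, where $\lambda=\theta^{2k-2}$. So $f(G_k)=d\lambda$, and each necklace has value $d\lambda^3$.

Choose $\theta>0$ so that the total mass is one. Then $\lambda\le1/d$, and the necklaces have total mass at most $\binom{2^{k+1}}3/d^2$. For the stated value of $d$, this is at most $\varepsilon$. □

The lower bound uses only that $f$ is nonnegative on $\mathcal S_k$ with mass at most one. It therefore holds on every larger family, for example on all planar graphs over $O$ that are not mirrors.

### 4.2 Families That Are Not Tame

The density result of [3] has no growth condition. Our last example shows that one cannot just replace "polarized" by "mirror free" in that statement.

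**Theorem 5.** *Over one symbol of arity three, there is an infinite covering-free and mirror-free family on which no GWM with a nonzero tensor is summable. In particular, this family carries no GWM distribution.*

*Proof.* For a prime $m$, a *ring* is a cycle of $2m$ vertices whose edges alternately join two first ports and two second ports. For $\pi\in\mathfrak S_{2m}$, let $H_\pi$ consist of two rings, the third port of vertex $j$ in one being joined to the third port of vertex $\pi(j)$ in the other. Let $\mathcal S$ consist of all $H_\pi$, over all primes $m$, that are not mirrors. Since $4m'$ divides $4m$ only when $m'=m$, this family is covering free.

Let the tensor $\mathcal A$ have a nonzero slice $\mathbf X=\mathcal A_{:,:,x}$, with largest singular value $\sigma>0$. The tensor $\mathcal R\in(\mathbb R^d)^{\otimes2m}$ computed by a ring satisfies
$$\mathcal R_{x,\dots,x}=\mathrm{Tr}\big((\mathbf X\mathbf X^\top)^m\big)\ge\sigma^{2m}.$$
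Averaging over all permutations of the modes is the orthogonal projection $\mathrm{Sym}$ onto symmetric tensors, and it leaves this entry unchanged. Hence
$$\sum_{\pi\in\mathfrak S_{2m}}f(H_\pi)=(2m)!\,\|\mathrm{Sym}\,\mathcal R\|^2\ge(2m)!\,\sigma^{4m}.\tag{4}$$

We next bound the contribution of mirrors to this sum. An automorphism of the disjoint union of the two rings is determined by the images of two vertices, so there are at most $16m^2$ of them. If $H_\pi$ is a mirror, its matching of third ports is invariant under one such automorphism $\tau$, which has order two and no fixed vertex.

Given $\tau$, there are at most $4^m$ choices for the set of matching edges of the form $\{v,\tau v\}$. The other matching edges form at most $m$ pairs $\{e,\tau e\}$. Each pair is specified by the partner of the first vertex not yet matched, which leaves at most $(4m)^m$ choices in all.

By Lemma 1, mirrors therefore contribute at most $16m^2(16m)^mD^{4m}$ to (4). Since $(2m)!\ge(2m/e)^{2m}$, this is less than half of the right-hand side of (4) for large $m$.

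Finally, an isomorphism between two graphs $H_\pi$ restricts to an automorphism of the two rings. Each graph thus arises from at most $16m^2$ permutations. For all large primes $m$,
$$\sum_{H\in\mathcal S,\ |H|=4m}|f(H)|\ \ge\ \frac{(2m)!\,\sigma^{4m}}{32m^2}.$$
This tends to infinity, so $\mathcal S$ is infinite and $f$ is not summable. □

Both lower bounds come from the weights being real. The complex model of Section 2.2, once rescaled, computes each point mass $\delta_G$ on these families exactly, with $2|E(G)|$ states.

## 5 Conclusion

On tame families, the absence of mirrors is exactly the condition under which real GWMs are dense in $\ell_1$, and it suffices for the density of GWM distributions. Polarization remains valuable for two reasons: without it a growth condition is needed, and the number of states needed for a point mass can rise from linear to exponential. Two questions remain open. We give no explicit upper bound on the number of states in Corollary 1, and we do not know whether the domination condition of Theorem 3 is decidable.
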